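# Sharp Identifiability Gaps for Nonlinear Causal Discovery via Independence, under Bounded Mechanisms and Non-Exceptional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence-based causal discovery fits an additive noise model (ANM) by making its residuals as independent as possible. Identifiability theorems show that a wrong graph leaves some dependence, but not how much. In this paper, we determine the worst-case order of this identifiability gap for bounded mechanisms. Suppose that the noise has a positive $C^3$ density that is not Gaussian, log-gamma or log-beta-prime. We prove that reversing an edge leaves residual mutual information of at least a constant times the fourth central moment of the mechanism. The constant, which is not explicit, depends only on the noise and on the bound. The cause may have any density, and the true and fitted mechanisms need only be measurable. The exponent is optimal, and no polynomial bound holds for the three excluded families. A version for half-lines covers lognormal noise. For general graphs, with noise from a compact class of such densities, missing or reversing edges of strength at least $\tau$ costs at least a constant times $\tau^2$, whatever the number of variables. This gives exact recovery from a finite candidate family with the optimal dependence on $\tau$.

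## 1. Introduction

A causal graph is useful in practice only if it can be recovered from a finite sample and an imperfect fit. The true graph must therefore explain the data better than its competitors by a margin that survives these errors.

Additive noise models (ANMs) are the standard nonlinear setting for this question. Each variable is a function of its parents plus independent noise, and the directed acyclic graph (DAG) is determined by the observational law outside special cases (Hoyer et al., 2009; Zhang & Hyvärinen, 2009; Peters et al., 2014). These results differentiate an exact identity between log-densities three times. They give no bound when the identity holds only approximately.

Recent differentiable methods use residual dependence as the loss (Berrevoets et al., 2025; Yao et al., 2026). Yao et al. show that, in an identifiable ANM, a global minimizer contains the true graph. Their finite-sample argument uses the smallest dependence left by a wrong graph. That number is positive, but its size is unknown, so the argument gives no sample size.

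In this work, we bound the corresponding number for mutual information and Hellinger distance. Let $Y=f(X)+\varepsilon$, where $f$ is bounded and the noise is non-exceptional in the sense of Definition 3.1. We prove that

$$\inf_g I\big(X-g(Y);\,Y\big)\ \ge\ c\;\mathbb E\big(f(X)-\mathbb Ef(X)\big)^4 ,$$

with $c$ depending only on the noise and the bound. Since $c$ does not depend on the density of the cause, the inequality survives conditioning on other variables. It therefore extends to graphs of any size.

**Related Works:** Zhang & Hyvärinen (2009) showed that a smooth reversible pair must have noise in one of the three families above. The list is theirs. Our result is that excluding it forces a uniform polynomial gap over all bounded measurable mechanisms.

The consistency results of Bühlmann et al. (2014), Kpotufe et al. (2014) and Nowzohour & Bühlmann (2016) rest on a model-dependent separation between right and wrong graphs. For trees, Jakobsen et al. (2022) reduce this separation to local information quantities, including the cost of reversing one edge. Gao et al. (2020) obtain polynomial guarantees under conditions such as equal noise variances. Ni (2026) gives a recent survey. We know of no earlier lower bound on the cost of reversal that is uniform over causes and mechanisms of a given strength.

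Our proof adds an independent increment and exchanges two summands, a device familiar from the entropy theory of random walks (Kaimanovich & Vershik, 1983). This leads to a time-reversible autoregression, whose linear case goes back to Weiss (1975).

**Contributions:** For bounded mechanisms and non-exceptional noise:

1. We prove the fourth-moment inequality above (Theorem 3.3) and deduce a dimension-free gap for DAGs (Theorem 3.4).
2. We show that the exponent is optimal, and that among positive $C^3$ noise densities the noise condition is necessary (Proposition 3.5).
3. We recover the exact graph from $N$ candidate models with $O(\tau^{-2}\log N)$ observations, provided one candidate with the true graph is sufficiently accurate (Corollary 4.1).

## 2. Preliminaries

**Nonlinear Additive Noise Models (ANMs).** An ANM with DAG $\mathcal G$ is given by

$$X_k=f_k(\mathbf{PA}_k)+\varepsilon_k,\qquad k=1,\dots,d,$$

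where the $f_k$ are measurable and the $\varepsilon_k$ are independent and have densities. Let $\mathbf{ND}_k$ be the non-descendants of $X_k$. The *strength* of an edge $j\to k$ is

$$\tau_{jk}=\mathbb E\,\mathrm{Var}\big(f_k(\mathbf{PA}_k)\mid \mathbf{ND}_k\setminus\{X_j\}\big).$$

For two variables this is $\mathrm{Var}f(X)$.

**Notations:** The true law and DAG are $P$ and $\mathcal G_0$. We write $\mathcal G\ge\mathcal G_0$ if $\mathcal G$ contains every directed edge of $\mathcal G_0$. The Hellinger distance is $H(P,Q)=\|\sqrt p-\sqrt q\|_2$. It satisfies $H^2(P,Q)\le \mathrm{KL}(P\|Q)$ and does not increase under marginalization.

**Dependence of the residuals.** Let $F=(F_1,\dots,F_d)$ be measurable mechanisms on any DAG, with residuals $R_k=X_k-F_k(X)$. Their joint mutual information is

$$D(F)=\mathrm{KL}\big(P_R\,\|\,P_{R_1}\otimes\dots\otimes P_{R_d}\big).$$

The residual map is a composition of shears, so it is a bijection that preserves Lebesgue measure. If $Q_F$ is the ANM with mechanisms $F$ and noise laws $P_{R_k}$, then

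$$D(F)=\mathrm{KL}(P\|Q_F)\ge H^2(P,Q_F).\tag{1}$$

When the entropies are finite, $D(F)$ is also the sum of the residual entropies minus the sum of the noise entropies.

**The identifiability gap.** A *backward model* for a pair $(X,Y)$ is a law with density $\lambda(x-g(y))\,\tilde q(y)$, where $\lambda,\tilde q$ are densities and $g$ is measurable. Define

$$\mathrm{Gap}(P)=\inf\{H^2(P,Q): Q\text{ is a backward model}\}.$$

By (1), $\mathrm{Gap}(P)\le\inf_g I(X-g(Y);Y)$. The gap can be much smaller than the strength of the edge.

*Example* 2.1. Let $\nu$ be the $t(3)$ density and $\psi=(\log\nu)'$. Both $\psi$ and $\psi'$ are bounded. Consider the two ANMs

$$p(x,y)=\nu(x)\,\nu(y-\delta\psi(x)),\qquad \tilde p(x,y)=\nu(y)\,\nu(x-\delta\psi(y)).$$

Their edges point in opposite directions and have strength of order $\delta^2$. Both log-densities equal $\log\nu(x)+\log\nu(y)-\delta\psi(x)\psi(y)+O(\delta^2)$, uniformly in $(x,y)$. Hence $p/\tilde p=1+O(\delta^2)$. The squared Hellinger distance, the KL divergence and the backward residual mutual information are therefore all $O(\delta^4)$.

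## 3. Identifiability gap by dependence measure

In this section, we show that Example 2.1 has the worst possible order.

### 3.1. Wrong graphs leave a uniform amount of dependence

**Definition 3.1.** Let $K$ be $\mathbb R$ or an open half-line. A probability density $\nu$ on $\mathbb R$ is *non-exceptional on $K$* if it is positive and $C^3$ on $K$, and its score $\psi=(\log\nu)'$ has the following properties on every translate of $K$ contained in $K$:

1. The functions $1,\psi,\psi^2,\psi'$ are linearly independent.
2. The function $\psi$ is not periodic.

Nothing is required outside $K$.

For $K=\mathbb R$, integrability gives the second property. The first fails exactly when $\psi'$ is a polynomial of degree at most two in $\psi$. A nonconstant solution of such an equation on all of $\mathbb R$ is affine, a constant plus an exponential, or a constant plus a multiple of a hyperbolic tangent. So, up to an affine change of variable, the only exceptional positive $C^3$ densities are proportional to

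$$e^{-u^2/2},\qquad e^{au-e^u}\ \ (a>0),\qquad e^{au}(1+e^u)^{-b}\ \ (0<a<b).\tag{2}$$

These are the Gaussian, log-gamma and log-beta-prime laws. All are log-concave. Thus every positive $C^3$ density that is not log-concave is non-exceptional, including every Student $t$ density.

The standard lognormal density is non-exceptional on $(0,\infty)$. Its score $\psi(u)=-(1+\log u)/u$ tends to zero, and $1,\psi,\psi^2,\psi'$ have four different orders at infinity.

**Assumption 3.2.** Fix $B<\infty$ and a class $\mathcal N$ of densities. We assume the following:

1. Each true mechanism takes values in an interval of length $B$.
2. The noise density of each non-root node belongs to $\mathcal N$.
3. Every sequence in $\mathcal N$ has a subsequence that, for some $K$, is positive and $C^3$ on $K$ and converges in $C^3_{\rm loc}(K)$ to a density that is non-exceptional on $K$.

The third condition holds for every finite set of non-exceptional densities. It also allows $t(3)$ and lognormal noise with scales in a compact subset of $(0,\infty)$. Shifts of the noise can be absorbed into the mechanisms. The assumption thus covers the sigmoid networks with these two noise types simulated by Yao et al. (2026). It places no restriction on the fitted model.

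**Theorem 3.3.** *There is a constant $c=c(\mathcal N,B)>0$ such that every ANM $Y=f(X)+\varepsilon$ satisfying Assumption 3.2 has*

$$\inf_g I\big(X-g(Y);Y\big)\ \ge\ \mathrm{Gap}(P)\ \ge\ c\;\mathbb E\big(f(X)-\mathbb Ef(X)\big)^4\ \ge\ c\,\big(\mathrm{Var}f(X)\big)^2 .$$

The proof, in Appendix C.1, differentiates neither $f$, nor $g$, nor the density of $X$. It uses two properties of translations.

First, translations commute. If $Y'$ is an independent copy of $Y$ and a backward model holds, then $Y$ and $Y'$ are exchangeable given $X+g(Y')=w$. The autoregression with mechanism $y\mapsto f(w-g(y))$ is then time-reversible. This is impossible for non-exceptional noise unless that mechanism is constant, which rules out effects of large amplitude.

Second, translations preserve the modulus of the Fourier transform. Applied to square roots of conditional densities, this rules out effects of small amplitude and gives the exponent.

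**Theorem 3.4.** *Let $P$ satisfy Assumption 3.2, and let $c$ be as in Theorem 3.3. Let $Q$ be any ANM whose DAG $\mathcal G$ does not contain $\mathcal G_0$. Then*

$$H^2(P,Q)\ \ge\ \frac c4\,\min\big\{\tau_{jk}^2:\ j\to k\text{ is in }\mathcal G_0\text{ but not in }\mathcal G\big\}.$$

*The same lower bound holds for $D(F)$, for all measurable mechanisms $F$ on $\mathcal G$.*

The proof is in Appendix C.2. If all true edges have strength at least $\tau$, then any acyclic fit with $D(F)<c\tau^2/4$ contains the true graph. The fit need not be a global minimizer, and the threshold does not depend on $d$ or on the size of the fitted networks.

### 3.2. Sharpness

**Proposition 3.5.**

1. *Suppose that $\sqrt\nu$ has two weak derivatives in $L^2(\mathbb R)$ and $\mathbb E\psi(\varepsilon)^4<\infty$. If $X$ is standard logistic and $f(x)=\delta\tanh(x/2)$, then $\mathrm{Gap}(P)\le C_\nu\delta^4$.*
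2. *Suppose that $\nu$ belongs to one of the families (2), and let $B>0$. For all small $\delta>0$ there is an ANM with noise $\nu$, with $f$ taking values in an interval of length $B$, such that $\mathrm{Var}f(X)\asymp\delta^2$ and $\mathrm{Gap}(P)\le Ce^{-c'/\delta}$. Here $C,c'>0$ depend on $\nu$ and $B$.*

The proof is in Appendix C.3. By the first part, one sigmoid unit attains the order in Theorem 3.3 for every non-exceptional noise that meets the two integrability conditions. By the second, a positive $C^3$ noise density admits a gap polynomial in the edge strength **if and only if** it lies outside (2).

## 4. Methodology

The gap turns density estimation into graph recovery. We use the following standard result (Birgé, 2006; Baraud & Birgé, 2018). There is a universal constant $C_0$ such that every family $\mathcal Q$ of $N$ laws admits an estimator $\hat Q\in\mathcal Q$ with the following property. Given $n$ i.i.d. observations from any law $\tilde P$, with probability at least $1-\xi$,

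$$H(\tilde P,\hat Q)\le C_0\Big(\min_{Q\in\mathcal Q}H(\tilde P,Q)+\sqrt{\log(eN/\xi)/n}\Big).\tag{3}$$

Let $\mathcal Q$ consist of $N$ candidate ANMs, each with its DAG, and let $r_0\ge0$ be a tolerance. Put

$$r=2r_0+C_0\Big(2r_0+\sqrt{\log(eN/\xi)/n}\Big).$$

Compute $\hat Q$. Among the candidates within Hellinger distance $r$ of $\hat Q$, select one with the fewest edges, and call its DAG $\hat{\mathcal G}_n$. This rule uses neither $c$ nor the edge strengths.

**Corollary 4.1.** *Let $P$ satisfy Assumption 3.2, with all edge strengths at least $\tau$. Suppose that the sampling law $\tilde P$, and some candidate with DAG $\mathcal G_0$, are both within Hellinger distance $r_0$ of $P$. If $16r^2<c\tau^2$, then $\hat{\mathcal G}_n=\mathcal G_0$ with probability at least $1-\xi$.*

The proof is in Appendix C.4. It suffices that $r_0$ be a small multiple of $\tau$ and that $n$ be a large multiple of $\tau^{-2}\log(eN/\xi)$.

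The factor $\tau^{-2}$ cannot be improved. For the two models in Example 2.1, the laws of $n$ observations are at total variation distance $O(\sqrt n\,\tau)$. Distinguishing either model from the one with $\delta=0$ takes only order $\tau^{-1}$ observations. In this example, orienting the edge costs the square of detecting it.

## 5. Conclusion

For bounded mechanisms and non-exceptional noise, the worst-case identifiability gap is of the order of the squared edge strength. The lower bound is uniform over cause densities, mechanisms and dimensions. In this setting, a separation assumption between right and wrong graphs can be replaced by a lower bound on edge strengths. Explicit constants and efficient algorithms that attain the resulting sample size remain open.

## A. Further discussions and limitations

**Limitations.** The constant $c$ comes from a compactness argument. Our bounds concern mutual information and Hellinger distance, and we do not claim them for dHSIC. The rule in Section 4 is not claimed to be computationally efficient. Some common densities, including the uniform and Laplace densities, fall outside Definition 3.1.

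**Some bound on the mechanism is necessary.** Let $X\sim N(0,L^2)$ have density $\mu_L$, and let $Y=X+\varepsilon$. Compare $\mu_L(x)\nu(y-x)$ with the backward model $\mu_L(y)\nu(y-x)$. Their squared Hellinger distance is $2-2\,\mathbb E e^{-\varepsilon^2/(8L^2)}$. For every noise density this tends to zero as $L\to\infty$, while the edge strength diverges.

## B. Preliminary results

**Lemma B.1.** *Let $P,Q$ be laws of a pair $(W,Z)$. For any versions of the conditional laws,*

$$\int H^2\big(P(\cdot\mid z),Q(\cdot\mid z)\big)\,P_Z(dz)\le4H^2(P,Q).$$

*Proof.* The left side is $H^2(P,\tilde Q)$ for $\tilde Q=P_Z(dz)\,Q(dw\mid z)$. Also $H(\tilde Q,Q)=H(P_Z,Q_Z)\le H(P,Q)$. Apply the triangle inequality. ∎

For the rest of this section, $\nu$ is non-exceptional on $K$, where $K$ is $\mathbb R$ or a right half-line. Put $J=K+B$, so that $y-s\in K$ whenever $y\in J$ and $|s|\le B$. The second property in Definition 3.1 gives

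$$\nu(\cdot-s)/\nu(\cdot-\tilde s)\ \text{ is not constant on }J\quad\text{for distinct }s,\tilde s\in[-B,B].\tag{4}$$

The next lemma excludes nonconstant bounded solutions of the detailed balance equation. Its last part is a symmetric version of the differential equation argument of Hoyer et al. (2009) and Zhang & Hyvärinen (2009).

**Lemma B.2.** *Let $(y_i)_{i\ge1}$ be dense in $J$. Suppose that $s_i\in[-B,B]$ and $p_i>0$ satisfy*

$$p_i\,\nu(y_j-s_i)=p_j\,\nu(y_i-s_j)\qquad\text{for all }i,j.$$

*Then all the $s_i$ are equal.*

*Proof.* **The points lie on a smooth graph.** Put $b=\log\nu$ and $A(y,s)=b(y-s_1)-b(y_1-s)$. Then $\log(p_i/p_1)=A(y_i,s_i)$. Let $\Gamma$ be the closure of $\{(y_i,s_i)\}$ in $J\times[-B,B]$. It projects onto $J$, and by continuity

$$A(y,s)+b(y'-s)=A(y',s')+b(y-s')\qquad\text{for }(y,s),(y',s')\in\Gamma.\tag{5}$$

If $(y,s)$ and $(y,\tilde s)$ both lie in $\Gamma$, subtracting their equations shows that $b(y'-s)-b(y'-\tilde s)$ is constant in $y'\in J$. By (4), $s=\tilde s$. So $\Gamma$ is the graph of a bounded function $\sigma$, which is continuous because its graph is closed.

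Fix $y_0\in J$ and choose $y',y''\in J$ with $\psi(y'-\sigma(y_0))\ne\psi(y''-\sigma(y_0))$. By (5), as functions of $y$,

$$b(y'-\sigma(y))-b(y''-\sigma(y))=b(y-\sigma(y'))-b(y-\sigma(y''))+\text{const}.$$

The inverse function theorem shows that $\sigma$ is $C^3$ near $y_0$. Taking the mixed derivative of (5) now gives, on $J^2$,

$$\sigma'(y)\,\psi'(u)=\sigma'(y')\,\psi'(w),\qquad u=y'-\sigma(y),\quad w=y-\sigma(y').\tag{6}$$

**A nonconstant graph forces exceptional noise.** Suppose that $T$ is a component of $\{\sigma'\ne0\}$. Let $Z=\{u\in K+2B:\psi'(u)\ne0\}$. This open set is nonempty by Definition 3.1.

Fix $u_0\in Z$ and consider the function $y\mapsto y-\sigma(u_0+\sigma(y))$ on $J$. It is not constant on $T$. Indeed, if $T$ has a finite right endpoint, the derivative tends to $1$ there. Otherwise the function is unbounded on $T$.

There is therefore a point $(y,y')$ with $u=u_0$, $\sigma'(y)\ne0$ and $\sigma'(y)\sigma'(y')\ne1$. Near it, $(u,w)$ are local coordinates and all four factors in (6) are nonzero. Put $\theta=\psi''/\psi'$ and $\zeta=\sigma''/\sigma'$. Logarithmic differentiation of (6) gives

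$$\theta(w)+\sigma'(y)\theta(u)=\zeta(y),\qquad \theta(u)+\sigma'(y')\theta(w)=\zeta(y').$$

This linear system for $\theta(u),\theta(w)$ is invertible and has $C^1$ coefficients. Hence $\theta$ is $C^1$ near both arguments. Differentiate the first equation in $y'$ and divide by (6):

$$\theta'(u)/\psi'(u)=\theta'(w)/\psi'(w).$$

Since $u$ and $w$ vary independently, $\theta'/\psi'$ is constant near $u_0$.

On each component of $Z$ we thus have $\psi''=(\kappa\psi+\kappa_1)\psi'$ for constants $\kappa,\kappa_1$. This is a linear equation for $\psi'$ whose coefficient is continuous on $K$. So $\psi'$ cannot tend to zero at an endpoint inside $K+2B$, and the component is all of $K+2B$. Integrating gives $\psi'=\kappa\psi^2/2+\kappa_1\psi+\kappa_2$ there, contrary to Definition 3.1. Hence $\sigma$ is constant. ∎

## C. Proofs and discussions

### C.1. Theorem 3.3

*Proof of Theorem 3.3.* Only the middle inequality needs proof. Suppose that it fails for every $c>0$. Then there are ANMs $P_n$ satisfying Assumption 3.2 and backward models $Q_n$ such that

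$$H(P_n,Q_n)=o(m_n),\qquad m_n^2=\mathbb E\big(f_n(X)-\mathbb Ef_n(X)\big)^4>0 .$$

We suppress the index $n$. Along a subsequence, $\nu\to\nu_\infty$ in $C^3_{\rm loc}(K)$, with $\nu_\infty$ non-exceptional on $K$. Reflecting $Y$ if needed, we take $K$ to be $\mathbb R$ or a right half-line, and put $J=K+B$. Translating $Y$, we may assume $\mathbb Ef(X)=0$.

Write $S$ for the function $f$, so that $|S|\le B$. Let $v$ be the square root of the density of $X$, and set $v_k=S^kv$. In $L^2(\mathbb R)$,

$$\|v_0\|=1,\qquad \|v_2\|=m,\qquad \delta^2:=\|v_1\|^2=\langle v_0,v_2\rangle\le m .$$

In relations between functions, $O(m)$ and $o(m)$ denote terms whose $L^2$ norm has that order. Constants may depend on fixed points of $J$, but not on $n$.

Let $Q$ have mechanism $g$ and noise density $\ell^2$, with $\ell\ge0$. Define the translations $(U_y\phi)(x)=\phi(x-g(y))$. Let $q(y)=\mathbb E\,\nu(y-S)$ be the density of $Y$. The square root of the conditional density of $X$ given $Y=y$ is

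$$a_y=\sqrt{\nu(y-S)/q(y)}\;v .$$

For fixed $y\in J$, both $\nu(y-S)$ and $q(y)$ are bounded above and away from zero. Hence $C^{-1}v\le a_y\le Cv$.

By Lemma B.1, $\int q(y)\|a_y-U_y\ell\|^2\,dy=o(m^2)$. After passing to a subsequence, there is a fixed set $\mathcal Y$ of full measure in $J$ such that

$$a_y=U_y\ell+o(m)\qquad\text{for every }y\in\mathcal Y.\tag{7}$$

For $y,y'\in\mathcal Y$, put $V=U_{y'}U_y^{-1}$, $S'=VS$ and $v'=Vv$. The primes on $S$ and $v$ denote translates. By (7),

$$Va_y=a_{y'}+o(m),\qquad v'\le Cv+o(m),\qquad v\le Cv'+o(m).\tag{8}$$

**Step 1: The translations rarely change $S$ by much.** We claim that, for all $y,y'\in\mathcal Y$ and $\eta>0$,

$$\big\|\mathbf 1\{|S-S'|>\eta\}\,v\big\|=o(m).\tag{9}$$

Choose a sequence $(y_i)$ in $\mathcal Y$, dense in $J$, with $y_1=y$ and $y_2=y'$. Put $S_i=U_{y_i}S$ and $h_i=\sqrt{q(y_i)}\,U_{y_i}v$. Translations commute, so (7) gives $U_{y_i}a_{y_j}-U_{y_j}a_{y_i}=o(m)$. Equivalently,

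$$D_{ij}:=\sqrt{\nu(y_j-S_i)}\;h_i-\sqrt{\nu(y_i-S_j)}\;h_j=o(m).$$

Suppose that (9) fails. Along a subsequence, the set $E=\{|S_1-S_2|>\eta\}$ then satisfies $\int_Eh_1^2\ge c_1m^2$ for some $c_1>0$. Under the probability density proportional to $\mathbf 1_Eh_1^2$, each $(D_{ij}/h_1)^2$ has mean tending to zero. So does $\sum_{i,j\le k_n}(D_{ij}/h_1)^2$, if $k_n\to\infty$ slowly enough. We can therefore choose points $x_n\in E$ with $h_1(x_n)>0$ and

$$D_{ij}(x_n)/h_1(x_n)\to0\qquad\text{for all }i,j.$$

The case $j=1$ shows that $h_i(x_n)/h_1(x_n)$ is eventually bounded above and away from zero. Along a diagonal subsequence, $S_i(x_n)\to s_i$ and $(h_i/h_1)^2(x_n)\to p_i>0$ for all $i$. These limits satisfy the hypothesis of Lemma B.2 for $\nu_\infty$, yet $|s_1-s_2|\ge\eta$. This contradiction proves (9).

**Step 2: Large values of $S$ are negligible.** We claim that

$$m\to0,\qquad \big\|\mathbf 1\{|S|>\eta\}\,v\big\|=o(m)\ \text{ for each }\eta>0,\qquad \|v_3\|=o(m).\tag{10}$$

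Markov's inequality gives $P(|S|\ge\eta)\le m^2/\eta^4$. Pass to a subsequence along which $m$ converges, the law of $S$ converges weakly to a law $\varrho$, and $m^{-2}$ times that law converges vaguely on $[-B,B]\setminus\{0\}$ to a measure $\Lambda$. On $J$, $q$ then converges to the positive continuous function $q_\infty(y)=\int\nu_\infty(y-s)\,\varrho(ds)$.

Let $\phi$ be continuous on $[-B,B]$ and zero on some interval $[-\eta_0,\eta_0]$, with modulus of continuity $\omega$. For $\eta<\eta_0/2$, (9) gives

$$\|(\phi(S')-\phi(S))v\|\le\omega(\eta)\,\big\|\mathbf 1\{|S|>\eta_0/2\}\,v\big\|+o(m)\le 4\omega(\eta)\,m/\eta_0^2+o(m).$$

Since $\eta$ is arbitrary, the left side is $o(m)$. Using (8),

$$\|\phi(S)a_y\|=\|\phi(S')Va_y\|=\|\phi(S)a_{y'}\|+o(m).$$

Divide by $m$, square, and take limits. We find that

$$\int\phi(s)^2\,\frac{\nu_\infty(y-s)}{q_\infty(y)}\,\Lambda(ds)$$

does not depend on $y\in\mathcal Y$. As $\phi$ is arbitrary, continuity shows that $\nu_\infty(\cdot-s)$ is proportional to $q_\infty$ on $J$ for every $s$ in the support of $\Lambda$.

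If $\lim m>0$, then $\varrho$ is centered and nondegenerate. The support of $\Lambda$ then contains a positive and a negative point, which contradicts (4). So $m\to0$, and $q_\infty=\nu_\infty$ on $J$. Now (4) forces $\Lambda=0$, which is the second claim. The third follows from $\mathbb ES^6\le\eta^2m^2+B^6P(|S|>\eta)$.

**Step 3: The Fourier constraint.** Put $\alpha=-\psi/2$ and $\beta=\psi'/4+\psi^2/8$. For fixed $y\in J$, uniformly in $n$ and $|s|\le B$,

$$\sqrt{\nu(y-s)/\nu(y)}=1+\alpha(y)s+\beta(y)s^2+O(|s|^3).$$

For $\nu_\infty$, the functions $1,\alpha,\beta,\alpha^2$ are linearly independent on $J$. We now choose four points $y_1,\dots,y_4\in\mathcal Y$ such that the matrix with rows $(1,\alpha_i,\beta_i,\alpha_i^2)$ has an invertible limit. Here $\alpha_i=\alpha(y_i)$ and $\beta_i=\beta(y_i)$.

Let $\rho_i=\sqrt{q(y_i)/\nu(y_i)}$. Since $\mathbb ES=0$ and $\mathbb E|S|^3\le\|v_3\|=o(m)$, the expansion and (7) give

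$$v_0+\alpha_iv_1+\beta_iv_2=\rho_iU_{y_i}\ell+o(m),\qquad \rho_i^2=1+(\alpha_i^2+2\beta_i)\delta^2+o(m).\tag{11}$$

In particular, $\rho_i=1+O(m)$.

Under the unitary Fourier transform, $U_{y_i}$ becomes multiplication by a function $u_i$ of modulus one. For multipliers $z$, we use the norm $\|z\|=\|z\hat\ell\|_2$. This is the $L^2$ norm of a probability measure.

The matrix with rows $(1,\alpha_i,\beta_i)$ has a left inverse that is bounded in $n$. Apply it to the vector $(\rho_iu_i)_{i\le4}$, and call the result $(z_0,z_1,z_2)$. These functions are uniformly bounded, and (11) gives

$$\hat v_k=z_k\hat\ell+o(m)\quad(k=0,1,2),\qquad z_0+\alpha_iz_1+\beta_iz_2=\rho_iu_i+o(m).\tag{12}$$

Thus $\|z_1\|\to0$ and $\|z_2\|=O(m)$. The left inverse sends the vector of ones to $(1,0,0)$, so pointwise

$$|z_1|+|z_2|\le C\sum_{i,j}|u_i-u_j|+Cm.\tag{13}$$

Put $R=|z_2|\,(|z_1|+|z_2|)$, so that $\|R\|=O(m)$. Take squared moduli in the second relation of (12), where all terms are bounded, and use (11). For each $i$, the function

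$$(|z_0|^2-1)+2\alpha_i\operatorname{Re}(\bar z_0z_1)+2\beta_i\big(\operatorname{Re}(\bar z_0z_2)-\delta^2\big)+\alpha_i^2\big(|z_1|^2-\delta^2\big)$$

has norm at most $C\|R\|+o(m)$. Inverting the four-by-four matrix yields

$$\big\||z_0|^2-1\big\|+\big\|\operatorname{Re}(\bar z_0z_1)\big\|+\big\||z_1|^2-\delta^2\big\|\le C\|R\|+o(m).\tag{14}$$

In particular, $\|z_1^2\|=O(m)$.

**Step 4: The action of a translation on $v_0,v_1,v_2$.** Fix $i,j\le4$. Let $V=U_{y_i}U_{y_j}^{-1}$, and put

$$t=\alpha_i-\alpha_j,\qquad \Delta_k=Vv_k-v_k=(S')^kv'-S^kv .$$

Define the bounded multipliers $e_i=u_i-z_0-\alpha_iz_1$. By (12), $e_i=\beta_iz_2+(1-\rho_i)u_i+o(m)$. Hence

$$\|e_i\|=O(m),\qquad \|e_iz_1\|\le C\|R\|+o(m).$$

The multiplier of $V-1$ is $\bar u_j(tz_1+e_i-e_j)$. Also

$$\bar u_jz_0=1-\bar u_j(\alpha_jz_1+e_j).\tag{15}$$

Multiply the former by $z_0$ and by $z_1$, and use $\|z_1^2\|=O(m)$. This gives

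$$\Delta_0=tv_1+O(m),\qquad \big\|\hat\Delta_1-t\,\bar u_jz_1^2\,\hat\ell\big\|_2\le C\|R\|+o(m).\tag{16}$$

In particular, $\Delta_1=O(m)$.

We next show that $\|R\|=o(m)$. By (8), $\|(S')^2v\|=O(m)$, and so $\|SS'v\|=O(m)$. With (16), this gives

$$(S'-S)v=\Delta_1-S'\Delta_0=O(m).$$

Let $E_\eta=\{\max(|S|,|S'|)>\eta\}$. By (8) and (10), $\|\mathbf 1_{E_\eta}(v+v')\|=o(m)$. The functions $S'\Delta_1$ and $S(S'-S)v$ therefore have norm $o(m)$ on $E_\eta$. Off $E_\eta$, they have norm at most $C\eta m$, with $C$ independent of $\eta$. Since $\eta$ is arbitrary, both are $o(m)$. Their sum is $\Delta_2$, so

$$SS'v=v_2+o(m),\qquad \Delta_2=o(m).\tag{17}$$

The second relation says that $\|(u_i-u_j)z_2\|=o(m)$. It holds for every pair $i,j$, so (13) gives $\|R\|=o(m)$.

Now (14) reads

$$|z_0|^2=1+o(m),\qquad \bar z_0z_1=-z_0\bar z_1+o(m),\qquad |z_1|^2=\delta^2+o(m).$$

Multiplying the middle relation by $z_0z_1$ gives $z_1^2=-\delta^2z_0^2+o(m)$. By (15), $\|\bar u_jz_0-1\|\to0$. Since $\delta^2\le m$, (16) becomes

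$$\Delta_1=-t\delta^2v_0+o(m).\tag{18}$$

**Step 5: The third moment gives a contradiction.** Choose $i,j$ so that $t$ has a nonzero limit. This is possible because the limiting matrix in Step 3 is invertible. The translation $V$ preserves $\langle v_1,v_2\rangle=\mathbb ES^3$, so

$$0=\langle\Delta_1,v_2+\Delta_2\rangle+\langle v_1,\Delta_2\rangle .$$

Insert the identity $\Delta_2=(S+S')\Delta_1-SS'\Delta_0$ in the last term:

$$0=\langle\Delta_1,\ 2v_2+\Delta_2+SS'v\rangle-\langle S^2S'v,\ \Delta_0\rangle .$$

By (17) and (18), the first inner product is $-3t\delta^4+o(m^2)$.

By (17) and (10), $S^2S'v=v_3+o(m)=o(m)$. So by (16), the second inner product is

$$t\langle SS'v,\ v_2\rangle+o(m^2)=tm^2+o(m^2).$$

We conclude that $t\,(3\delta^4+m^2)=o(m^2)$, which is impossible. ∎

### C.2. Theorem 3.4

*Proof of Theorem 3.4.* Choose a minimal node set $A$ that is closed under taking parents in both graphs and contains an edge of $\mathcal G_0$ absent from $\mathcal G$. The marginals of $P$ and $Q$ on $A$ are ANMs on the induced graphs. Their Hellinger distance is at most $H(P,Q)$. Work within $A$, and let $j$ be a sink of $\mathcal G$.

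*Case 1: $j$ is also a sink of $\mathcal G_0$.* The set $A\setminus\{j\}$ is closed under taking parents in both graphs. By minimality, an absent edge has the form $i\to j$. Put $Z=X_{A\setminus\{i,j\}}$.

Under $P$, conditionally on $Z$, the pair $(X_i,X_j)$ is an ANM with noise $\varepsilon_j$. Under $Q$, the two variables are conditionally independent, which is a backward model with $g=0$. All coordinates of $Z$ are non-descendants of $X_j$, so $\mathbb E\,\mathrm{Var}(f_j\mid Z)\ge\tau_{ij}$.

*Case 2: $j$ has a child in $\mathcal G_0$.* Fix a topological order of $\mathcal G_0$, and let $k$ be the last child of $j$. The edge $j\to k$ is absent from $\mathcal G$. Let $Z$ consist of the variables before $X_k$ other than $X_j$, together with $X_l-f_l(\mathbf{PA}_l)$ for all $l$ after $k$. None of these mechanisms involves $X_j$. Hence $(X_k,Z)$ is a measure-preserving bijective function of $X_{A\setminus\{j\}}$.

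Under $Q$, the residual of $X_j$ is therefore independent of $(X_k,Z)$. So, conditionally on $Z$, the pair $(X_j,X_k)$ follows a backward model.

Under $P$, the later coordinates of $Z$ are the noises $\varepsilon_l$, which are independent of all variables up to $X_k$. So, conditionally on $Z$, the pair $(X_j,X_k)$ is an ANM with noise $\varepsilon_k$. The remaining coordinates of $Z$ are non-descendants of $X_k$, so $\mathbb E\,\mathrm{Var}(f_k\mid Z)\ge\tau_{jk}$.

In both cases, for almost every value of $Z$, the cause has a conditional density and the conditional model satisfies Assumption 3.2. Let $f$ be the mechanism and $\tau$ the strength of the absent edge just found. Lemma B.1, Theorem 3.3 and Jensen's inequality give

$$4H^2(P,Q)\ge c\;\mathbb E\big[\mathrm{Var}(f\mid Z)^2\big]\ge c\,\tau^2 .$$

The statement about $D(F)$ follows from (1). ∎

### C.3. Proposition 3.5

*Proof of Proposition 3.5.* For the first part, put $h=\sqrt\nu$ and set $\psi=0$ where $\nu=0$. Then $h'=\psi h/2$ almost everywhere. The square root $v$ of the logistic density satisfies $v'=-\tanh(x/2)\,v/2$. With $g=-\delta\psi$,

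$$f(x)\,v(x)\,h'(y)=g(y)\,v'(x)\,h(y).$$

Thus $v(x)h(y-f(x))$ and $v(x-g(y))h(y)$ have the same first-order expansion. The bound $\|\phi(\cdot-s)-\phi+s\phi'\|_2\le s^2\|\phi''\|_2/2$ shows that their $L^2$ distance is at most

$$\frac{\delta^2}2\Big(\|h''\|_2+\|v''\|_2\,\big(\mathbb E\psi(\varepsilon)^4\big)^{1/2}\Big).$$

For the second part, an affine change of $Y$ reduces the noise to one of the forms (2). We use standard conditionally specified laws (Arnold et al., 1999). For Gaussian noise, take $X\sim N(0,1)$ and $f(x)=\delta x$. For the other two families, take joint densities proportional to

$$\exp\big(x+ay-e^x-e^y-\delta e^{x+y}\big)\qquad\text{and}\qquad e^{a(x+y)}\big(1+e^x+e^y+e^{\delta+x+y}\big)^{-b}.$$

In each case both families of conditionals are location families, so the law is also a backward model. The forward noise is $\nu$. The last two mechanisms are

$$f(x)=-\log(1+\delta e^x)\qquad\text{and}\qquad f(x)=\log\frac{1+e^x}{1+e^{\delta+x}} .$$

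In the log-gamma case, $e^X$ has density proportional to $e^{-t}(1+\delta t)^{-a}$. In the log-beta-prime case, $|f|\le\delta$. So in all three cases $P(|f(X)|>B/2)\le Ce^{-c'/\delta}$ for small $\delta$.

Clipping $f$ to $[-B/2,B/2]$ changes the law by at most twice this probability in squared Hellinger distance. By dominated convergence, the variance of the clipped mechanism, divided by $\delta^2$, has a positive finite limit. ∎

### C.4. Corollary 4.1

*Proof of Corollary 4.1.* Let $Q_0$ be the candidate in the statement. Then $H(\tilde P,Q_0)\le2r_0$. On the event (3), we have $H(\tilde P,\hat Q)\le r-2r_0$, so $Q_0$ is within distance $r$ of $\hat Q$.

Every candidate $Q$ within distance $r$ of $\hat Q$ satisfies $H(P,Q)\le2r$. Hence $H^2(P,Q)<c\tau^2/4$, and by Theorem 3.4 its DAG contains $\mathcal G_0$. Since $Q_0$ is one of these candidates, any of them with the fewest edges has DAG exactly $\mathcal G_0$. ∎
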